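# A Short Proof of the Regret Bound for Multiplayer Bandits with Heavy Tailed Rewards

Claude

*Autonomous unpublished manuscript*

Abstract— **Feng, Parada, Jiang, Yi and Chang study cooperative bandits whose players receive private heavy-tailed rewards and cannot communicate. Their main theorem is an explicit logarithmic regret bound for the elimination algorithm `mRUCB-Intervals`. We give a short proof of it, with the stated constants, from one pointwise inequality and a count of passes through the arms. The proof needs no Bernstein inequality and no synchronization of sample counts, and it allows several optimal arms. It also gives slightly more, since the additive term in our bound tends to zero with the horizon. The same inequality yields their bound for `mHT-DSEE`. We state the hypotheses that the original paper leaves implicit, and show that two other readings of the main theorem are false.**

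## I. Introduction

In a multi-armed bandit (MAB) problem, a learner samples repeatedly from unknown reward distributions and tries to earn nearly as much as the best of them would give. In the cooperative multi-agent version (MMAB), an arm is a tuple and each player controls one coordinate. Players who see different rewards may disagree about which tuple is best, so they have to coordinate as well as learn.

Heavy tails add a second difficulty. When only a moment of order $1+\varepsilon$ is finite, the sample mean concentrates poorly and must be replaced by a robust estimator.

Feng et al. [7] combine these difficulties and state regret bounds in two settings:

- Problem B, where rewards are private and actions are public;
- Problem C, where both are private.

Our subject is their main result, the explicit bound for Problem B [7, Theorem 2]. We also derive their bound for Problem C [7, Theorem 3], so that both theorems of that paper are covered.

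### A. Related Works

*a) Heavy-Tailed Bandits:* Bubeck, Cesa-Bianchi and Lugosi [1] introduced the truncated mean and the confidence radius used here. They separate the truncation bias from the fluctuation and bound the latter by Bernstein's inequality. We instead bound an exponential moment through a pointwise inequality. This idea comes from Catoni [2], who uses it for a different estimator; see [12] for moments below two. The deterministic exploration scheme behind `mHT-DSEE`, and the way to analyze it, are due to Vakili, Liu and Zhao [11].

*b) Multi-Agent Multi-Armed Bandits (MMAB):* The information structures come from [3]. Chang and Lu [4] proposed announcing an elimination by departing from an agreed schedule. The underlying argument, that the best arm survives while the others leave once their intervals are short, is the successive elimination argument of Even-Dar, Mannor and Mansour [6]. We use it too. A Bernoulli version of the multiplayer algorithm is analyzed in [10].

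The closest work is the later version [8] of [7], which has the shortest argument we know for Problem B. Our copy of [7] lacks its appendix, so we compare with [8]. There the algorithm is changed in two ways: rewards from signaling rounds are discarded, and removals wait until the end of a cycle. An inductive lemma then shows that sample counts stay aligned. A four-step argument, with concentration quoted from [1], gives a bound with extra terms for rounding and signaling. Its last step charges each concentration failure for a single round. This leaves a gap, because a wrong elimination is permanent (compare [10, Remark 4]).

### B. Our contribution

We simplify the proof in two places.

1. **Concentration.** One pointwise inequality controls bias and fluctuation together, so Markov's inequality replaces Bernstein's. At the radius of [1], it gives failure probability of order $\delta^2$ instead of $\delta$. A single union bound then closes the gap just described.
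2. **Counting.** We charge each round to the arm that was *scheduled*, whichever arm was played. After $k$ passes, every remaining arm has at least $k$ samples, and we need nothing else about the counts. The synchronization lemma and both changes to the algorithm become unnecessary.

We also keep a small margin in the concentration bound, which pays for rounding and signaling in one line. The resulting inequality implies the Problem B bounds of both [7] and [8].

The paper [7] does not specify its estimator, its moment condition or its constant $c$. We use the truncated mean, as [8] does, with the moment condition and constant given for it in [1]. Appendix D shows that this moment condition cannot be replaced by the centered one written in [8].

## II. Preliminary

### A. Bandits with Heavy Tail Problem Definition

Let $\mathcal A$ be a set of $N$ arms. Arm $\boldsymbol a$ has reward distribution $\nu_{\boldsymbol a}$, mean $\mu_{\boldsymbol a}$ and gap $\Delta_{\boldsymbol a}=\max_{\boldsymbol b}\mu_{\boldsymbol b}-\mu_{\boldsymbol a}$. Write $\Delta_{\max}$ for the largest gap. If $\boldsymbol a_t$ is played in round $t$, the regret at horizon $T\ge2$ is
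$$R_T=\mathbb E\sum_{t=1}^T\Delta_{\boldsymbol a_t}.$$
We assume that, for known $\varepsilon\in(0,1]$ and $v>0$,
$$\mathbb E_{X\sim\nu_{\boldsymbol a}}|X|^{1+\varepsilon}\le v\qquad\text{for all }\boldsymbol a\in\mathcal A.\tag{1}$$
Every instance with finite moments of order $1+\varepsilon$ satisfies (1) for some $v$.

Fix $\gamma\ge1$ and $c\ge4^{(1+\varepsilon)/\varepsilon}$. Equality gives the constant of [1, Lemma 1]. Put
$$p=\frac{\varepsilon}{1+\varepsilon},\qquad \sigma=v^{1/(1+\varepsilon)},\qquad L=\log(T^\gamma).$$
Then $p\le\frac12$, $c^p\ge4$ and $c\ge16$. Jensen's inequality gives $|\mu_{\boldsymbol a}|\le\sigma$, so $\Delta_{\max}\le2\sigma$.

**Definition 1:** For samples $X_1,\dots,X_n$, the *truncated mean* and its *radius* are
$$\widehat\mu_n=\frac1n\sum_{s=1}^nX_s\,\mathbb I\{|X_s|\le B_s\},\qquad \alpha(n)=\sigma\Big(\frac{cL}{n}\Big)^{p},$$
where $B_s=(vs/L)^{1/(1+\varepsilon)}$. The *confidence interval* is $[\widehat\mu_n-\alpha(n),\,\widehat\mu_n+\alpha(n)]$.

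### B. Extension to Multi-agent Setting

There are $M$ players. Player $i$ has a set $\mathcal A_i$ of at least two individual arms, and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$. The players fix a strategy in advance and exchange no messages afterwards. In each round they choose their coordinates simultaneously. If the joint arm is $\boldsymbol a$, each privately receives a fresh independent sample from $\nu_{\boldsymbol a}$.

*Problem B.* Every player sees which joint arm was played.

*Problem C.* No player sees the choices of the others.

As usual [9, Section 4.6], we may draw in advance an i.i.d. sequence from $\nu_{\boldsymbol a}$ for each player $i$ and arm $\boldsymbol a$. Its next entry is revealed whenever $i$ records a reward for $\boldsymbol a$. Let $\widehat\mu^{\,i}_{\boldsymbol a,n}$ be the truncated mean of its first $n$ entries.

## III. Main Results

### A. Problem B

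The players pass repeatedly through a set $S$ of active arms. We call each pass a *sweep*. The set $S$ is determined by the public actions, so all players know it.

> **Algorithm 1: `mRUCB-Intervals` [7]**
>
> Fix an order on $\mathcal A$ and set $S=\mathcal A$. In sweep 1, play each arm once and record the rewards. In every later sweep, schedule the arms of $S$ in order, one per round. When $\boldsymbol a$ is scheduled:
>
> 1. A player whose interval for $\boldsymbol a$ lies strictly below their interval for some other arm of $S$ *signals*, by choosing any coordinate different from the scheduled one. The other players follow the schedule.
> 2. If the joint arm played is not $\boldsymbol a$, then $\boldsymbol a$ is removed from $S$.
> 3. Each player records their reward for the joint arm actually played.
>
> Stop after $T$ rounds.

Step 1 compares with *some* other arm, as in [4] and [8]. The pseudocode of [7] says *all* other arms, which would give linear regret (Appendix D).

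**Theorem 2:** *In Problem B under (1), `mRUCB-Intervals` satisfies*
$$R_T\le\gamma c\,4^{\frac{1+\varepsilon}{\varepsilon}}v^{\frac1\varepsilon}\log(T)\sum_{\boldsymbol a:\Delta_{\boldsymbol a}>0}\Delta_{\boldsymbol a}^{-1/\varepsilon}+4MN\,T^{2-2\gamma}\Delta_{\max}.\tag{2}$$
*In particular, for $\gamma=2$,*
$$R_T\le2c\,4^{\frac{1+\varepsilon}{\varepsilon}}v^{\frac1\varepsilon}\log(T)\sum_{\boldsymbol a:\Delta_{\boldsymbol a}>0}\Delta_{\boldsymbol a}^{-1/\varepsilon}+2M\sum_{\boldsymbol a\in\mathcal A}\Delta_{\boldsymbol a}.\tag{3}$$

Appendices A and B contain the whole proof. Inequality (3) is [7, Theorem 2].

The proof applies unchanged if signaling rewards are discarded or removals are postponed to the end of the sweep. Under (1), inequality (2) therefore also gives [8, Theorem 2] in its full range $\gamma>1$, without the terms $\sum_{\boldsymbol a}\Delta_{\boldsymbol a}+(N-1)\Delta_{\max}$ that appear there.

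### B. Problem C

Signals are now invisible, so exploration follows a timetable. Let $K:\mathbb N\to\mathbb N$ be positive, nondecreasing and unbounded.

> **Algorithm 2: `mHT-DSEE` [7]**
>
> For phases $\lambda=1,2,\dots$:
>
> 1. Play every joint arm $K(\lambda)$ times, in an agreed order.
> 2. Using all their exploration samples, each player selects a joint arm with the largest upper confidence bound. They play their coordinate of it until the round number reaches the next power of two, when a new phase begins.

As in [8], the estimates here are tuned to the current round: a selection made in round $t$ uses Definition 1 with $t$ in place of $T$. A unique optimal arm is required, since players cannot coordinate between tied arms [4].

**Theorem 3:** *In Problem C under (1), suppose that the optimal arm is unique, and let $\Lambda=1+\lfloor\log_2T\rfloor$. Then `mHT-DSEE` satisfies*
$$R_T\le\Lambda K(\Lambda)\sum_{\boldsymbol a\in\mathcal A}\Delta_{\boldsymbol a}+C=O(K(T)\log T),$$
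*where $C$ depends on the instance and the parameters, but not on $T$.*

Appendix C gives the proof. It is the argument of [11] with our concentration lemma, and we claim nothing new for its structure.

## IV. Conclusion

The regret bound for `mRUCB-Intervals` follows from an exponential moment bound for the truncated mean and a count of sweeps. The players need not keep their sample counts aligned, and the leading term already covers the cost of their signals. As in [1], [7] and [8], the parameters $\varepsilon$ and $v$ must be known. We have not tried to optimize the leading constant.

## Appendix

### A. Concentration

Set $\rho=1-\frac1{8L}$. Since $L\ge\log2$, we have $\frac45<\rho<1$.

**Lemma 4:** *If $X_1,\dots,X_n$ are i.i.d. with mean $\mu$ and $\mathbb E|X_1|^{1+\varepsilon}\le v$, then*
$$\mathbb P\big(|\widehat\mu_n-\mu|>\rho\,\alpha(n)\big)\le4T^{-2\gamma}.$$

*Proof:* For real $x,\eta$ and $B>0$ with $|\eta|B\le1$,
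$$e^{\eta x\,\mathbb I\{|x|\le B\}}\le1+\eta x+|\eta x|\,(|x|/B)^{\varepsilon}.\tag{4}$$
Indeed, if $|x|>B$, the left side is $1$ and the last term is at least $|\eta x|$. If $|x|\le B$, then $|\eta x|\le(|x|/B)^\varepsilon\le1$, and we use $e^z\le1+z+z^2$ for $|z|\le1$.

Definition 1 gives $vB_s^{-\varepsilon}=LB_s/s=c^{-p}\alpha(s)\le\alpha(s)/4$. Take $\eta=\pm4L/(n\alpha(n))$, so that $|\eta|B_s\le|\eta|B_n\le1$ for $s\le n$. Taking expectations in (4),
$$\mathbb E\,e^{\eta X_s\mathbb I\{|X_s|\le B_s\}}\le1+\eta\mu+|\eta|\alpha(s)/4\le e^{\eta\mu+|\eta|\alpha(s)/4}.$$
Since $\sum_{s\le n}s^{-p}\le\int_0^nx^{-p}\,dx\le2n^{1-p}$, we have $\sum_{s\le n}\alpha(s)\le2n\alpha(n)$. Multiplying over $s$ thus gives
$$\mathbb E\,e^{\pm4L(\widehat\mu_n-\mu)/\alpha(n)}\le e^{2L}.$$
By Markov's inequality, each tail has probability at most $e^{2L-4\rho L}=\sqrt e\,T^{-2\gamma}<2T^{-2\gamma}$. ∎

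### B. Proof of Theorem 2

For a suboptimal arm, let $\tau_{\boldsymbol a}=cL(4\sigma/\Delta_{\boldsymbol a})^{1/p}$, the solution of $4\alpha(\tau_{\boldsymbol a})=\Delta_{\boldsymbol a}$. The first term of (2) is $\sum_{\boldsymbol a}\tau_{\boldsymbol a}\Delta_{\boldsymbol a}$. Since $c\ge16$ and $\Delta_{\boldsymbol a}\le2\sigma$,
$$\tau_{\boldsymbol a}\Delta_{\boldsymbol a}=4cL\sigma\,(4\sigma/\Delta_{\boldsymbol a})^{1/\varepsilon}\ge64L\sigma.\tag{5}$$

Let $G$ be the event that $|\widehat\mu^{\,i}_{\boldsymbol a,n}-\mu_{\boldsymbol a}|\le\rho\,\alpha(n)$ for all $i$, all $\boldsymbol a$ and all $n\le T$. Lemma 4 gives $\mathbb P(G^c)\le4MNT^{1-2\gamma}$. A run costs at most $T\Delta_{\max}$, so $G^c$ contributes at most the second term of (2).

Now assume $G$, and charge the regret of each round to its scheduled arm. Every interval contains its mean. Hence optimal arms are never signaled, remain active, and are charged nothing.

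Suppose that a suboptimal arm $\boldsymbol a$ is played as scheduled in sweep $k+1$, with $k\ge1$. Both $\boldsymbol a$ and an optimal arm were played in each of the first $k$ sweeps. The endpoints of player 1's intervals for these two arms are therefore within $(1+\rho)\alpha(k)$ of the respective means. Player 1 does not signal, so
$$\Delta_{\boldsymbol a}\le2(1+\rho)\,\alpha(k),\qquad\text{that is,}\qquad k\le\Big(\frac{1+\rho}2\Big)^{1/p}\tau_{\boldsymbol a}\le\Big(1-\frac1{16L}\Big)\tau_{\boldsymbol a}.$$
Thus $\boldsymbol a$ is played as scheduled at most $(1-\frac1{16L})\tau_{\boldsymbol a}+1$ times, and it is signaled at most once. No round costs more than $2\sigma$, so by (5) its total charge is at most
$$\Big(1-\frac1{16L}\Big)\tau_{\boldsymbol a}\Delta_{\boldsymbol a}+4\sigma\le\tau_{\boldsymbol a}\Delta_{\boldsymbol a}.$$
Summing over $\boldsymbol a$ proves (2).

For (3), if $T\le N$ then only sweep 1 occurs and $R_T\le\sum_{\boldsymbol a}\Delta_{\boldsymbol a}$. If $T>N$, then $4MNT^{-2}\le2M$, and (2) with $\gamma=2$ gives (3). ∎

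*Remark (other estimators).* The estimator enters only through Lemma 4. Suppose that another estimator, at confidence level $\delta$, errs by more than $\sigma(c_0\log(1/\delta)/n)^p$ with probability at most $2\delta$, as in [1, Assumption 1]. Run at $\delta=T^{-2\gamma}$, it satisfies the conclusion of Lemma 4 whenever $c\ge2(5/4)^{1/p}c_0$. With this further condition on $c$, Theorem 2 holds for that estimator too.

### C. Proof of Theorem 3

Phases begin at distinct powers of two, so at most $\Lambda$ of them begin by round $T$. Exploration therefore costs at most $\Lambda K(\Lambda)\sum_{\boldsymbol a}\Delta_{\boldsymbol a}$.

Let $t_\lambda$ be the round following the $\lambda$-th exploration. By then every arm has $s_\lambda=K(1)+\dots+K(\lambda)$ exploration samples. The next phase begins by round $2t_\lambda$, so exploitation lasts at most $t_\lambda$ rounds and $t_{\lambda+1}\le2t_\lambda+NK(\lambda+1)$. Together with $t_1=1+NK(1)$ and the starting times of the phases, this gives
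$$2^{\lambda-1}\le t_\lambda\le2^{\lambda-1}(1+Ns_\lambda).$$
Since $s_\lambda/\lambda\to\infty$, we get $\log t_\lambda=o(s_\lambda)$. Hence there is $\lambda_0$, independent of $T$, such that for $\lambda\ge\lambda_0$ the common radius $\sigma(c\gamma\log t_\lambda/s_\lambda)^p$ is less than half the smallest positive gap.

For such $\lambda$, apply Lemma 4 with $t_\lambda$ in place of $T$. Except with probability $4MNt_\lambda^{-2}$, all estimates are within this radius of their means, and every player selects the optimal arm. The expected cost of that exploitation is at most
$$4MN\Delta_{\max}/t_\lambda\le4MN\Delta_{\max}2^{1-\lambda}.$$
The earlier phases end before round $t_{\lambda_0}$. So the bound holds with $C=(t_{\lambda_0}+8MN)\Delta_{\max}$. Finally, $\Lambda\le T$ gives $K(\Lambda)\le K(T)$. ∎

### D. Two Readings That Fail

These examples explain our reading of [7] and are not used in the proofs. Each has two players with two arms apiece, so $N=4$.

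*a) Comparison with all other arms:* Take $v=1$ and constant rewards $1,0,0,0$. The intervals of the three suboptimal arms always contain $0$, so none lies below all the other active intervals. If a signal required this, none of the three would be removed, and $R_T\ge3\lfloor T/4\rfloor$.

*b) Centered moments:* Suppose that (1) is replaced by $\mathbb E|X-\mu_{\boldsymbol a}|^{1+\varepsilon}\le v$. Constant rewards $D+1,D,D,D$ satisfy this for every $D>0$. All truncated means are $0$ while the counts are below $LD^{1+\varepsilon}/v$, so no signal occurs until then. Hence $\liminf_{T\to\infty}R_T/L\ge3D^{1+\varepsilon}/v$. For large $D$ this contradicts the leading term of (2), which does not depend on $D$.

Changing the estimator does not rescue (3), as a two-point example in the style of [5] shows. Put $\gamma=2$ and $A=\alpha(1)$. Consider any deterministic estimator whose intervals are correct for constant rewards. On a single sample $x$, it must return a value within $A$ of $x$.

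Let $q=v/(2(12A)^{1+\varepsilon})$, which has order $(\log T)^{-\varepsilon}$, and take $T$ large enough that $q\le\frac12$. Let the first arm pay $0$ with probability $q$ and $12A$ otherwise, and let the other three pay $5A$. All centered moments of order $1+\varepsilon$ are at most $2q(12A)^{1+\varepsilon}=v$. The first arm is optimal, and the others have a common gap $\Delta\ge A$.

With probability $q$, player 1 sees $0$ in round 1. After sweep 1, that player's interval for the first arm lies in $[-2A,2A]$ and the other intervals lie in $[3A,7A]$. The optimal arm is then removed in round 5. It is played only in round 1 and in at most three signaling rounds, so $R_T\ge q(T-4)\Delta$. The right side of (3) equals
$$3\Delta\big((4A/\Delta)^{1/p}+4\big)\le3\Delta\,(4^{1/p}+4).$$
Since $qT\to\infty$, inequality (3) fails for large $T$.
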